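# Weakly manipulation-resistant facility location: products of ZV-line graphs and a classification of grids

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents on the vertices of an unweighted graph vote on the location of a facility. They may misreport, abstain, or vote under false names. Nehama, Todo and Yokoo gave an anonymous onto mechanism for *ZV-line graphs* that withstands these manipulations even when a coalition includes members who gain nothing. Among grids, that requirement can be met only on ladders.

We ask what becomes possible when a coalition forms only if all its members strictly gain, and call the resulting property *weak manipulation-resistance*. We show that the Cartesian product of any two ZV-line graphs has an anonymous, onto, weakly manipulation-resistant mechanism. Our main result determines all the finite grids with such a mechanism: they are the products of two ladders and one exception, the $3\times3\times3$ grid. On every other grid, no anonymous mechanism is even weakly Pareto optimal and false-name-proof. We also construct anonymous, onto, weakly manipulation-resistant mechanisms for all Helly graphs, and show that every connected graph embeds isometrically in a graph of polynomial size that has one.

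## 1 Introduction

A joint decision often has several components. A group that plans a meeting chooses a day, an hour and a duration, and each member would like all three to be near her own ideal. If her dissatisfaction adds up over the components, the alternatives form a grid, and she ranks them by their distance from her ideal vertex.

### The facility location problem

More generally, we are given a graph. Each agent votes for a vertex, and a mechanism places a facility on a vertex. The mechanism should treat all ballots alike (*anonymity*) and should be able to return every vertex (*onto*). In an open election it should also remove the incentive to lie, to stay away, or to cast several ballots, alone or in a coalition.

Nehama, Todo and Yokoo [5] achieved all this on their ZV-line graphs. These include the *ladders*, that is, the $n\times1$ and $n\times2$ grids. Todo, Okada and Yokoo [11] then showed that no other grid has an anonymous, Pareto optimal, false-name-proof mechanism. This appears to rule out almost every decision with several components.

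The coalitions of [5], however, may include agents who are indifferent to the result. To see what difference this makes, consider the rule that returns the coordinate-wise minimum of the ballots. Agents at $(2,0)$, $(0,2)$ and $(2,2)$ receive $(0,0)$. If they all vote for $(2,2)$, the third agent gains, so the rule is manipulable in the sense of [5]. Yet the first two agents have no reason to take part.

In three dimensions the failure is more serious. Agents at $(1,1,0)$, $(1,0,1)$ and $(0,1,1)$ receive $(0,0,0)$, and all three prefer $(1,1,1)$.

This leads to our question. *Which graphs, and in particular which products of ZV-line graphs, have an anonymous onto mechanism under which no coalition can make all its members strictly better off?* We call such a mechanism weakly manipulation-resistant.

### Our contribution

We show that a product of two ZV-line graphs always has an anonymous, onto, weakly manipulation-resistant mechanism, while a product of three need not. For grids we answer the question completely.

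The examples above suggest that the threshold lies between two and three dimensions. In fact, the ZV-line representation lets a whole ladder play the role of one coordinate, so every $m\times n\times2\times2$ grid has such a mechanism. Exactly one grid that is not a product of two ladders has one too, namely $3\times3\times3$. The minimal grids without one are
$$4\times3\times3,\qquad 3\times3\times3\times2,\qquad 2\times2\times2\times2\times2 .$$
On these, the impossibility needs only anonymity, weak Pareto optimality and manipulations by a single agent.

For general graphs we give a sufficient condition. It covers all Helly graphs, including king's-move grids of every dimension. It also shows that a designer can always obtain such a mechanism by adding polynomially many locations, without changing any existing distance.

### Related work

False-name-proofness originates in the work of Yokoo, Sakurai and Matsubara on auctions [12]. Todo, Iwasaki and Yokoo [10] studied it for facility location on the continuous line. Dokow et al. [2] studied strategy-proofness on discrete lines and cycles.

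The closest works are [5] and [11]. Our mechanism for a single factor is a variant of the mechanism of [5], and its analysis uses a lemma of that paper. As in [11], our impossibility proofs begin with the profile in which every vertex receives a ballot. They also use option-set reasoning in the style of Barberà and Peleg [1]. The impossibility theorems of [11] assume full Pareto optimality, so they do not apply here.

Requiring every member of a coalition to gain is a standard convention for group strategy-proofness. Under it, Tang, Yu and Zhao [9] proved that deterministic, unanimous, group-strategy-proof mechanisms are dictatorial in strictly convex spaces of dimension at least two.

Dimension two is a known limit for efficient strategy-proof voting, both with Euclidean preferences [4, 8] and on the generalized single-peaked domains of Nehring and Puppe [6]. Our domain has a single preference for each vertex, and here the limit turns out to depend on the side lengths as well as on the dimension.

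## 2 Model

Let $G=(\mathcal V,E)$ be a finite, connected, unweighted graph with distance $d$. We write $B(v,t)$ for the ball of radius $t$ around $v$, and $I(u,v)$ for the set of vertices on shortest paths from $u$ to $v$.

A *profile* $\boldsymbol x$ is a non-empty finite multiset of vertices, called ballots. A *mechanism* $F$ maps profiles to vertices. All our mechanisms are therefore deterministic and anonymous. An agent located at $u$ wants to minimize $d(u,F(\boldsymbol x))$, and we often refer to her by her location.

In the Cartesian product $G_1\square G_2$, the distance is the sum of the distances in the two factors. The $n_1\times\dots\times n_k$ *grid* is the Cartesian product of paths with $n_1,\dots,n_k$ vertices.

### Manipulation-resistance

A *deviation* of a non-empty coalition $C$ replaces its members' ballots by an arbitrary finite multiset, such that the new profile $\boldsymbol x'$ is non-empty. This covers misreports, abstentions and false names.

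**Definition 1.** A mechanism $F$ is *weakly manipulation-resistant* if, for every profile $\boldsymbol x$ and every deviation of a coalition $C$, some member $u$ of $C$ satisfies
$$d(u,F(\boldsymbol x'))\ge d(u,F(\boldsymbol x)).$$
It is *false-name-proof* if this holds whenever a single agent replaces her ballot by one or more ballots.

### Efficiency

A mechanism is *weakly Pareto optimal* if there is never a vertex that is strictly closer than the outcome to every agent. An onto, weakly manipulation-resistant mechanism has this property, because the coalition of all agents can obtain any vertex.

## 3 Main Result

We first recall the graphs of [5].

**Definition 2** (ZV-line graph [5]). A connected graph is a *ZV-line graph* if its vertices have an irredundant cover by a non-empty set $Z$, ordered from left to right, and pairwise disjoint sets $V_1,\dots,V_m$ ($m\ge0$) with roots $R_i\in V_i$, such that:

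1. $V_i\cap Z\subseteq\{R_i\}$, and every edge leaving $V_i$ is incident with $R_i$ and has an endpoint in $Z$.
2. If $v$ is in $Z$ or is a root, then $B(v,1)\cap Z$ is an interval of $Z$.
3. Each $V_i$ induces a ZV-line graph whose leftmost $Z$-vertex is $R_i$.

A path is a ZV-line graph with all its vertices in $Z$. For the $n\times2$ grid, take $Z$ to be one colour class, ordered along the ladder, and let the other vertices form singleton sets $V_i$.

**Definition 3** (The mechanism $\Phi$). For a vertex $u$ of a ZV-line graph, let $h(u)$ be the rightmost of the $Z$-vertices nearest to $u$. Given a profile:

- ▶ If all the ballots lie in one $V_i$, apply $\Phi$ recursively in $V_i$.
- ▶ Otherwise, return the leftmost of the vertices $h(u)$, where $u$ ranges over the ballots.

**Theorem 4.** *Let $G_1$ and $G_2$ be ZV-line graphs. Applying $\Phi$ separately in each factor gives an anonymous, onto, weakly manipulation-resistant mechanism for $G_1\square G_2$.*

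**Theorem 5** (Main result). *Let $G$ be the $n_1\times\dots\times n_k$ grid, with $n_1\ge\dots\ge n_k\ge2$. The following are equivalent.*

- **(a)** *$G$ has an anonymous, onto, weakly manipulation-resistant mechanism.*
- **(b)** *$G$ has an anonymous, weakly Pareto optimal, false-name-proof mechanism.*
- **(c)** *Either $k\le4$ and at most two of the $n_i$ exceed $2$, or $G$ is the $3\times3\times3$ grid.*

For example, with Hamming distances, such a mechanism exists for four yes/no questions but not for five. The $4\times3\times3$ grid shows that Theorem 4 does not extend to three factors, whatever mechanism is used.

### 3.1 Beyond grids: Helly graphs and added locations

A graph is *Helly* if every family of pairwise intersecting balls has a common vertex. King's-move grids (strong products of paths) are Helly, because their balls are products of intervals.

**Theorem 6.** *The following graphs have an anonymous, onto, weakly manipulation-resistant mechanism.*

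1. *Every Helly graph.*
2. *For every connected graph $G$ with $n$ vertices and diameter $D\ge1$, some graph with $n\lceil D/2\rceil+1$ vertices that contains $G$ isometrically.*

Without the size bound, the second part follows from the first, since every connected graph embeds isometrically in a strong product of paths [7]. The mechanism below is a version of Kalai's egalitarian bargaining solution [3].

*Proof.* Fix a vertex $r$, and call $d(u,r)-d(u,z)$ the *surplus* of agent $u$ at $z$. A surplus at $z$ is at most $d(r,z)$. Suppose that the following holds for every profile and every integer $g\ge1$:

> (★) If some vertex gives every agent surplus at least $g$, then so does some vertex at distance $g$ from $r$.

The mechanism finds the largest $g\ge0$ for which some vertex gives every agent surplus at least $g$. It returns such a vertex at distance $g$ from $r$, breaking ties by a fixed order. Every agent then has surplus exactly $g$. A unanimous profile at $u$ yields $u$, so the mechanism is onto.

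Suppose a deviation moves the facility to $b$, and all the deviators strictly gain. Their surplus at $b$ exceeds $g$, so $d(r,b)>g$. Every other agent is sincere in the new profile, and so has surplus $d(r,b)$ at $b$. Thus all the surpluses at $b$ exceed $g$, contrary to the choice of $g$. It remains to verify (★).

*Part 1.* The balls $B(u,d(u,r)-g)$ around the agents have a common vertex, and each of them meets $B(r,g)$. By the Helly property they have a common vertex in $B(r,g)$. Its distance from $r$ is necessarily $g$.

*Part 2.* Let $L=\lceil D/2\rceil$. Take the strong product of $G$ with the path $1,\dots,L$, and join a new vertex $r$ to all the vertices $(v,1)$. Then $d(r,(u,i))=i$ and
$$d\big((u,i),(w,j)\big)=\min\big\{\max\{d_G(u,w),|i-j|\},\ i+j\big\}.$$
Since $2L\ge D$, layer $L$ is an isometric copy of $G$. If $(w,j)$ gives $(u,i)$ surplus at least $g\ge1$, then $g\le i$ and $d_G(u,w)\le i-g$. Hence $(w,g)$ gives her surplus $g$, which proves (★). ∎

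## 4 Proof of Main Result (Thm. 5)

The implication (a)⇒(b) was noted in Section 2. Sections 4.1 and 4.2 prove Theorem 4 and (c)⇒(a). Section 4.3 proves (b)⇒(c).

### 4.1 Products of two ZV-line graphs

We need a quantitative form of resistance: whenever one member of a coalition gains, another loses the whole distance by which the facility moved.

**Lemma 7.** *Suppose that a deviation of $C$ from $\boldsymbol x$ to $\boldsymbol x'$ changes the outcome of $\Phi$ from $a$ to $b$. Then either no member of $C$ strictly gains, or some member $u$ satisfies $a\in I(u,b)$.*

*Proof.* Write $\le$ for the order on $Z$. We use the following lemma of [5, Sec. 4]: in a ZV-line graph, $B(v,t)\cap Z$ is an interval of $Z$ for every vertex $v$ and every $t\ge0$. We start with three observations.

1. The function $h$ is constant on each $V_i$, and $V_i$ induces an isometric subgraph. Consequently, $h(\Phi(\boldsymbol y))\le h(u)$ for every ballot $u$ of any profile $\boldsymbol y$. By induction, $\Phi$ respects unanimous profiles, and it returns the leftmost $Z$-vertex whenever that vertex is a ballot.

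2. If $z\le z'\le h(u)$, then $d(u,z')\le d(u,z)$. Indeed, $B(u,d(u,z))$ contains $z$ and $h(u)$, and therefore contains $z'$.

3. If no $V_i$ contains both $u$ and $v$, and $h(u)\le h(v)$, then $h(u)\in I(u,v)$. Indeed, by the first condition of Definition 2, a shortest path from $u$ to $v$ contains a $Z$-vertex $z$ nearest to $u$. Then $d(u,h(u))=d(u,z)$, and Observation 2 gives $d(v,h(u))\le d(v,z)$.

We now use induction on the number of vertices. Assume $a\ne b$.

*Suppose $\boldsymbol x$ lies in one $V_i$.* If $\boldsymbol x'$ also lies in $V_i$, the induction hypothesis applies. Otherwise $b$ is in $Z$ or in another $V_j$, so $d(u,b)\ge d(u,R_i)$ for every agent $u$. Within $V_i$, agent $u$ can obtain $R_i$ by voting for it. The induction hypothesis for the coalition $\{u\}$ therefore gives $d(u,R_i)\ge d(u,a)$. Nobody gains.

*Suppose $\boldsymbol x$ lies in no single $V_i$.* Then $a$ is the leftmost of the agents' values $h(u)$.

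- If $h(b)<a$, no agent shares a set $V_i$ with $b$. Observations 3 and 2 give $d(u,b)\ge d(u,h(b))\ge d(u,a)$ for every agent $u$.
- If $h(b)>a$, take an agent $u$ with $h(u)=a$. By Observation 1 her ballot is absent from $\boldsymbol x'$, so she is in $C$. Observation 3 gives $a\in I(u,b)$.
- If $h(b)=a$, then $b\notin Z$, so $b$ and all of $\boldsymbol x'$ lie in one $V_i$. Some agent $u$ lies outside $V_i$, and she must be in $C$. Since $h(b)=a\le h(u)$, Observation 3 gives $a\in I(u,b)$. ∎

*Proof of Theorem 4.* The mechanism respects unanimous profiles, so it is onto. Fix a deviation of $C$. Let $\delta_i(u)$ be the increase in agent $u$'s distance in the factor $G_i$, and choose $u_i\in C$ maximizing $\delta_i$. We claim that
$$\delta_i(u_i)+\delta_i(v)\ge0\qquad\text{for all }v\in C.$$
In the first alternative of Lemma 7, both terms are non-negative. In the second, $\delta_i(u_i)$ equals the distance by which the facility moved in $G_i$, and this bounds every gain in $G_i$.

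Adding the inequality for $i=1$, $v=u_2$ to the one for $i=2$, $v=u_1$ gives
$$\big(\delta_1(u_1)+\delta_2(u_1)\big)+\big(\delta_1(u_2)+\delta_2(u_2)\big)\ge0 .$$
So at least one of $u_1,u_2$ does not gain. ∎

Suppose that $k\le4$ and at most two sides exceed $2$. After padding with sides equal to $1$, the grid is the product of the ladders $n_1\times n_3$ and $n_2\times n_4$. Theorem 4 then gives (a).

### 4.2 The exceptional grid

**Lemma 8.** *The $3\times3\times3$ grid has an anonymous, onto, weakly manipulation-resistant mechanism.*

*Proof.* Write the vertices as strings of three digits from $\{0,1,2\}$. We order the vertices and attach to each vertex $a$ a set $M_a$ of ballots that permit $a$.

Table 1 lists the first seventeen vertices in order. In it, `*` stands for any digit and `+` stands for $1$ or $2$. The remaining ten vertices,
$$110,\ 101,\ 011,\ 211,\ 121,\ 112,\ 220,\ 202,\ 022,\ 222,$$
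come last and have $M_a=\{a\}$.

**Table 1.**

| $a$ | $M_a$ | all $b\notin\{a,000\}$ with $a\in M_b$ |
|---|---|---|
| 000 | `***` | none |
| 100 | `+**` | none |
| 010 | `*+*` | none |
| 001 | `**+` | none |
| 111 | `++*`, `+*+`, `*++` | 100, 010, 001 |
| 210 | `2**`, 110, 120 | 100, 010, 111 |
| 120 | `*2*`, 110 | 100, 010, 111, 210 |
| 102 | `**2`, 101, 201 | 100, 001, 111 |
| 221 | `2*+`, `*2+`, 220 | 100, 010, 001, 111, 210, 120 |
| 212 | `*+2`, 201, 211, 202 | 100, 010, 001, 111, 210, 102, 221 |
| 122 | `*22`, 021, 121, 012, 112 | 100, 010, 001, 111, 120, 102, 221, 212 |
| 200 | `20*` | 100, 210 |
| 020 | `02*` | 010, 120 |
| 002 | `0*2` | 001, 102 |
| 201 | 201, 101, 211, 202 | 100, 001, 111, 210, 102, 221, 212, 200 |
| 021 | 021, 011, 121, 022, 012 | 010, 001, 111, 120, 221, 122, 020 |
| 012 | 012, 011, 112, 022 | 010, 001, 111, 102, 212, 122, 002, 021 |

- ▶ The mechanism returns the last vertex $a$ such that $M_a$ contains all the ballots.

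Each $M_a$ contains $a$ and no earlier vertex. Hence the mechanism respects unanimous profiles and is onto.

Comparing each row with $000$ and with the entries of its third column verifies the following property, which is trivial for the last ten vertices:
$$\text{if }a\in M_b\text{ and }u\in M_a,\text{ then }d(u,a)\le d(u,b).\tag{1}$$

Suppose that a deviation moves the facility from $a$ to $b$ and all the deviators strictly gain. Every other agent lies in $M_b$. So the set $S$ of true locations is contained in
$$S(a,b)=\{u\in M_a:\ u\in M_b\ \text{ or }\ d(u,b)<d(u,a)\}.$$
Since somebody gains, (1) gives $a\notin M_b$, and hence $a\notin S$. In particular, $a$ is not among the last ten vertices. In each remaining case we find a vertex later than $a$ whose set contains $S$. This contradicts the choice of $a$.

*Case $a=000$.* Suppose $b$ has no zero digit. Then $M_b\subseteq M_{111}$, and no vertex with two zero digits is strictly closer to $b$ than to $000$. So $S\subseteq M_{111}$.

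Otherwise, let $b_i$ be a largest digit of $b$. A vertex $u$ with $u_i=0$ loses $b_i$ in coordinate $i$ and gains at most $b_i$ in the others. By Table 1, such a vertex is not in $M_b$ either. So $S$ lies in one of $M_{100}$, $M_{010}$, $M_{001}$.

*Case $a\in\{201,012\}$.* Every vertex of $M_a\setminus\{a\}$ is adjacent to $a$ and is among the last ten. An agent who gains must therefore be located at $b$, and $S=\{b\}=M_b$.

*All other cases.* These are covered by Table 2, which is read as follows. The second column gives a vertex $c$ later than $a$. If $S\subseteq M_c$, we are done. Otherwise $S$ contains some $u$ from the third column, and $u\in M_b$ or $d(u,b)<d(u,a)$. The last column lists every $b$ with $a\notin M_b$ for which this can happen. An entry $b\to c'$ states that $S(a,b)\subseteq M_{c'}$, where $c'$ is later than $a$. For $a=111$ we simply list all 22 vertices $b$ with $a\notin M_b$.

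**Table 2.**

| $a$ | $c$ | $M_a\setminus(M_c\cup\{a\})$ | $b\to c'$ |
|---|---|---|---|
| 100 | 111 | 200 | 200, 210 → 210 |
| 010 | 111 | 020 | 020, 120 → 120 |
| 001 | 111 | 002 | 002, 102 → 102 |
| 111 | – | – | 211, 110, 220, 200, 210 → 210; 121, 020, 120 → 120; 112, 101, 202, 002, 102 → 102; 222, 221 → 221; 022, 122 → 122; 011, 021 → 021; 212 → 212; 201 → 201; 012 → 012 |
| 210 | 221 | 200, 110, 120 | 200 → 200; 110, 120, 220, 020, 121 → 120 |
| 120 | 221 | 020, 110 | 020 → 020; 110 → 110 |
| 102 | 212 | 002, 101 | 002 → 002; 101, 201 → 201 |
| 221 | 212 | 220, 021, 121 | 220 → 220; 021, 121, 011, 020, 022, 122 → 122 |
| 212 | 122 | 201, 211, 202 | 201, 211, 202, 101, 200 → 201 |
| 122 | 021 | 222, 112 | 222, 210 → 222; 112, 012 → 012 |
| 200 | 201 | empty | none |
| 020 | 021 | empty | none |
| 002 | 012 | empty | none |
| 021 | 012 | 121 | 121, 100 → 121 |

Each entry is a direct comparison of coordinates. For instance, take $a=111$ and $b=202$. A vertex $u$ is closer to $b$ exactly when at least two of $u_1=2$, $u_2=0$, $u_3=2$ hold. Within $M_{111}$ this forces $u_3=2$ or $u=201$. As $M_{202}=\{202\}$, we get $S(a,b)\subseteq M_{102}$. ∎

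### 4.3 The remaining grids

Let $F$ be an anonymous, weakly Pareto optimal, false-name-proof mechanism on a grid.

We identify a non-empty set of vertices with the profile that has one ballot on each of them. A *box* is a product of coordinate intervals, and the *anchor* of a box $B$ is $F(B)$. We write
$$a\preceq u\quad\text{if}\quad F(\{a,u\})=a .$$
This relation is reflexive and antisymmetric. We do not assume that it is transitive.

**Lemma 9.**

- **(a)** *If $S$ is contained in a box $B$, then $F(S)\in B$.*
- **(b)** *If $u\in S\subseteq S'$, then $d(u,F(S))\le d(u,F(S'))$.*
- **(c)** *$F(S)\preceq u$ for all $u\in S$. Hence the anchor of $B$ is the unique $a\in B$ with $a\preceq u$ for all $u\in B$. It is also the anchor of every sub-box that contains it.*
- **(d)** *If $b\preceq a\preceq u$, then $d(u,a)\le d(u,b)$.*
- **(e)** *If $a\preceq u$ and $w\in I(a,u)$, then $a\preceq w$.*

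*Proof.* (a) From a vertex outside $B$, one step towards $B$ benefits every agent.

(b) Agent $u$ can add the ballots of $S'\setminus S$.

(c) Let $a=F(S)\neq u$. In the profile $\{a,u\}$, the agent at $a$ can obtain her own location by casting the ballots $S\setminus\{u\}$. She must therefore obtain it by voting sincerely. The statements about anchors follow from (a) and antisymmetry.

(d) We may assume $b\ne a\ne u$. In the profile $\{a,u\}$, agent $u$ can obtain $b$ by reporting $b$.

(e) Let $b=F(\{a,w\})$. The set $I(a,u)$ is a box, so it contains $b$ by (a). Also $b\preceq a$, so $d(u,a)\le d(u,b)$ by (d). Hence $b=a$. ∎

When working in a box, we translate, reflect and permute the coordinates as convenient. We write $e_1,e_2,\dots$ for the unit vectors.

**Lemma 10.** *Let $B$ be a box with anchor $0$ that contains $t=e_1+e_2+e_3$. Define the majority profile towards $t$ by*
$$S=\{u\in B:\ \text{at least two of }u_1,u_2,u_3\text{ are positive}\}.$$
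*Then $d(t,F(S))\le1$.*

*Proof.* Let $a=F(S)$. Every vertex of $S$ is strictly closer to $t$ than to $0$, so $a\ne0$. Lemma 9(b) gives $d(t-e_i,a)\le2$ for $i=1,2,3$.

If $a_1,a_2,a_3\le0$, then $d(t-e_i,a)=2+d(0,a)>2$. So $a_i\ge1$ for some $i\le3$, and $d(t,a)=d(t-e_i,a)-1\le1$. ∎

The next lemma is the main tool. When the anchor is interior in one direction, there are two majority profiles side by side, and each constrains the other.

**Lemma 11.** *Let $B$ be a box with anchor $0$ that contains $t_\sigma=\sigma e_1+e_2+e_3$ for both signs $\sigma$. Let $S_\sigma$ be the majority profile towards $t_\sigma$, and put $a_\sigma=F(S_\sigma)$ and $c=e_2+e_3$. For $\{j,l\}=\{2,3\}$, let*
$$H_j=\{u\in B:\ u_j>0,\ u_l\ge0\}.$$

- **(i)** *The anchor of $H_2\cap H_3$ is $c$. For each $\sigma$, either $a_\sigma=c$, or for some $j\in\{2,3\}$ the vertex $a_\sigma$ equals $\sigma e_1+e_j$ and is the anchor of $H_j$.*
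- **(ii)** *If the anchor of $H_j$ is $\sigma e_1+e_j$, then $c\preceq u$ for every $u\in H_j$ with $\sigma u_1<0$.*
- **(iii)** *$c\preceq u$ for every $u\in H_2\cup H_3$ with $u_1=0$.*
- **(iv)** *The anchor of $H_j$ is $c$, $e_1+e_j$ or $-e_1+e_j$.*

*Proof.* Note that $c$ is the only vertex within distance $1$ of both $t_+$ and $t_-$.

(i) The box $Q=H_2\cap H_3$ contains $t_+$ and $t_-$, and lies in both majority profiles. By Lemmas 9(b) and 10, its anchor is $c$.

If $a_\sigma\in Q$, then $a_\sigma=c$ by Lemma 9(c). Otherwise, being within distance $1$ of $t_\sigma$, it equals $\sigma e_1+e_j$ for some $j$. We then have $a_\sigma\preceq u$ for all $u\in Q$. If $u\in H_j\setminus Q$, then $u+e_l\in Q$ and $u\in I(a_\sigma,u+e_l)$, so $a_\sigma\preceq u$ by Lemma 9(e). Thus $a_\sigma$ is the anchor of $H_j$.

(ii) The set $H_j\cap S_{-\sigma}$ contains $t_+$, $t_-$ and $u$. By Lemma 9(b), its outcome is within distance $1$ of $t_\sigma$ (compare with $H_j$) and of $t_{-\sigma}$ (compare with $S_{-\sigma}$). So the outcome is $c$, and $c\preceq u$.

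(iii) Let $u\in H_j$ with $u_1=0$. If $a_\sigma=c$ for some $\sigma$, then $c\preceq u+\sigma e_1$, because $u+\sigma e_1\in S_\sigma$. Otherwise, by (i), the distinct vertices $a_+$ and $a_-$ are the anchors of $H_2$ and $H_3$ in some order. Then (ii) gives $c\preceq u-\sigma e_1$ for some $\sigma$. In both cases Lemma 9(e) gives $c\preceq u$.

(iv) By Lemma 9(b), the anchor of $H_j$ is within distance $1$ of $e_j$. If its first coordinate is $0$, it equals $c$, by (iii) and antisymmetry. ∎

**Lemma 12.**

- **(a)** *The anchor of a $3\times2\times2\times2$ box does not take the middle value in the first coordinate.*
- **(b)** *The anchor of a $3\times3\times2$ box is not the centre of a $3\times3$ face.*

*Proof.* (a) Otherwise, place the anchor at $0$ in the box $\{-1,0,1\}\times\{0,1\}^3$. Lemma 11(iii) gives $e_2+e_3\preceq e_2+e_4$. Exchanging the last two coordinates gives the reverse relation, contrary to antisymmetry.

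(b) Otherwise, place the anchor at $0$ in the box $\{-1,0,1\}^2\times\{0,1\}$. For signs $\sigma,\tau$, let $a_{\sigma\tau}$ be the outcome of the majority profile towards $(\sigma,\tau,1)$. By Lemma 11(i),
$$a_{\sigma\tau}\in\{(0,\tau,1),\ (\sigma,0,1),\ (\sigma,\tau,0)\}.$$
If $a_{\sigma\tau}=(0,\tau,1)$, then $(0,\tau,1)\preceq(\sigma,-\tau,1)$, and so $(0,\tau,1)\preceq(0,-\tau,1)$ by Lemma 9(e). Hence at most one of $(0,\pm1,1)$ occurs among the four outcomes. The same holds for $(\pm1,0,1)$.

After reflections, we may assume that neither $p=(0,-1,1)$ nor $q=(-1,0,1)$ occurs. Then $a_{--}=(-1,-1,0)$.

Apply Lemma 11 with the second axis reversed, so that $c=p$. By (i), $a_{--}$ is the anchor of $H_2$. Since $a_{+-}\ne p$, it follows that $a_{+-}=(1,0,1)$ and that this is the anchor of $H_3$. Now (ii) gives $p\preceq q$. Exchanging the first two coordinates gives $q\preceq p$, a contradiction. ∎

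**Lemma 13.** *If $o$ is the centre of a $3\times3\times3$ box, then $o\preceq u$ for each of its six neighbours $u$ in the box.*

*Proof.* This is immediate if the anchor is $o$. Lemma 12(b) excludes the centre of a face as the anchor. If the anchor is the midpoint of an edge of the box, Lemma 11 applies with $c=o$, and parts (i) and (iii) cover the six neighbours.

It remains to treat an anchor at a corner, say $000$ in $\{0,1,2\}^3$. Let $S$ be the majority profile towards $o=111$, and let $a=F(S)$. The set $S$ contains the six neighbours of $o$, so it suffices to prove $a=o$. By Lemma 10 and symmetry, we need only exclude $a=211$ and $a=110$.

Let $X_i$ be the sub-box on which $u_i\ge1$, and let $\rho$ be the anchor of $X_3$. By Lemma 9(b), $\rho$ is within distance $1$ of $001$. So $\rho\in\{001,002,101,011\}$. We note that
$$\text{if }\rho\in\{001,002\},\text{ then }211\text{ is not the anchor of }X_2\cap X_3.\tag{2}$$
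Indeed, otherwise $\rho\preceq211\preceq\rho+e_2$. This contradicts Lemma 9(d), because $\rho+e_2$ is at distance $1$ from $\rho$ and at least $2$ from $211$.

*Suppose $a=211$.* Since $a\in X_2\cap X_3\subseteq S$, it is the anchor of $X_2\cap X_3$. By (2), $\rho\in\{101,011\}\subseteq S$, so $a\preceq\rho$. But $a\in X_3$ gives $\rho\preceq a$, a contradiction.

*Suppose $a=110$.* Each $u\in X_1\cup X_2$ either lies in $S$, or has $u_3=0$ and lies in $I(a,u+e_3)$ with $u+e_3\in S$. By Lemma 9(c) and (e), $a$ is the anchor of both $X_1$ and $X_2$.

Apply Lemma 11 to $X_2$, where $c=121$ and $H_3=X_2\cap X_3$. Part (iii) gives $121\preceq112$.

If $\rho=101$, then Lemma 11(iii) applied to $X_3$ gives $112\preceq121$, a contradiction. The case $\rho=011$ is symmetric. Thus $\rho\in\{001,002\}$.

By (2) and Lemma 11(iv), the anchor of $X_2\cap X_3$ is $121$ or $011$. In the first case $121\preceq211$ by Lemma 9(c). In the second case the same relation follows from Lemma 11(ii). Exchanging the first two coordinates fixes $a$ and $\rho$, so the same argument gives $211\preceq121$. This is a contradiction. ∎

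**Lemma 14.** *The grid contains no box of size $4\times3\times3$, $3\times3\times3\times2$ or $2\times2\times2\times2\times2$.*

*Proof.* *Size $4\times3\times3$.* The two $3\times3\times3$ sub-boxes have adjacent centres $o$ and $o'$. Lemma 13 gives both $o\preceq o'$ and $o'\preceq o$.

*Size $3\times3\times3\times2$.* By Lemma 12(a), applied to sub-boxes, the anchor is a corner, say $0000$. Let $a$ be the outcome of the majority profile towards $1110$. Then $a\preceq1110$ and $d(a,1110)\le1$. Lemma 13, applied to the layer $u_4=0$, leaves only $a\in\{1110,1111\}$.

The sub-box $\{u:u_2,u_3\ge1\}$ contains $a$ and lies in the majority profile, so $a$ is its anchor. It has size $3\times2\times2\times2$, and $a_1$ is the middle value. This contradicts Lemma 12(a).

*Size $2\times2\times2\times2\times2$.* Identify the vertices with the subsets of $\{1,\dots,5\}$, with anchor $\emptyset$. Let $y$ be the outcome of the profile of all sets of size at least $3$. All these agents prefer the full set to $\emptyset$, so $y\ne\emptyset$.

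By Lemma 9(b), $y$ is within distance $3$ of every $3$-set. If $|y|$ were $1$, $2$ or $3$, a $3$-set overlapping $y$ as little as possible would be at distance $4$, $5$ or $4$ from it, respectively. Hence $|y|\ge4$.

Choose a $3$-set $t$ that contains the element missing from $y$, if there is one. Then $|t\cap y|\ge2$ and $d(t,y)\ge2$. Let $a$ be the outcome of the majority profile towards $t$. That profile contains $y$, so $a\preceq y\preceq t$. Lemmas 9(d) and 10 give $d(t,y)\le d(t,a)\le1$, a contradiction. ∎

We can now prove (b)⇒(c). The third box of Lemma 14 forces $k\le4$. If at least three sides exceed $2$, the second box forces $k=3$, and the first forces $n_1=3$. The grid is then $3\times3\times3$. This completes the proof of Theorem 5. ∎

## 5 Summary & Future Work

Among grids, resistance to coalitions with indifferent members is confined to ladders. When all members must gain, the possible grids are the products of two ladders and $3\times3\times3$. The price is that the mechanisms are guaranteed to be only weakly Pareto optimal.

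For general graphs we have proved sufficient conditions, not a characterization. Theorem 6 shows that no characterization by forbidden induced or isometric subgraphs exists. Our impossibility proof passes to boxes because weak Pareto optimality keeps the outcome inside them. The same is true of the convex subgraphs of any median graph, so median graphs, starting with products of trees, are a natural next family to classify.

We also do not know whether conditions (a) and (b) of Theorem 5 are equivalent on every graph.

## References

[1] S. Barberà and B. Peleg. Strategy-proof voting schemes with continuous preferences. *Social Choice and Welfare* 7, 1990.

[2] E. Dokow, M. Feldman, R. Meir and I. Nehama. Mechanism design on discrete lines and cycles. *EC*, 2012.

[3] E. Kalai. Proportional solutions to bargaining situations: interpersonal utility comparisons. *Econometrica* 45, 1977.

[4] K. H. Kim and F. W. Roush. Nonmanipulability in two dimensions. *Mathematical Social Sciences* 8, 1984.

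[5] I. Nehama, T. Todo and M. Yokoo. Manipulation-resistant facility location mechanisms for ZV-line graphs. arXiv:1804.03759, 2018. Conference version in *AAMAS*, 2019.

[6] K. Nehring and C. Puppe. Efficient and strategy-proof voting rules: a characterization. *Games and Economic Behavior* 59, 2007.

[7] R. Nowakowski and I. Rival. The smallest graph variety containing all paths. *Discrete Mathematics* 43, 1983.

[8] H. Peters, H. van der Stel and T. Storcken. Pareto optimality, anonymity, and strategy-proofness in location problems. *International Journal of Game Theory* 21, 1992.

[9] P. Tang, D. Yu and S. Zhao. Characterization of group-strategyproof mechanisms for facility location in strictly convex space. *EC*, 2020. arXiv:1808.06320.

[10] T. Todo, A. Iwasaki and M. Yokoo. False-name-proof mechanism design without money. *AAMAS*, 2011.

[11] T. Todo, N. Okada and M. Yokoo. False-name-proof facility location on discrete structures. *ECAI*, 2020. arXiv:1907.08914.

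[12] M. Yokoo, Y. Sakurai and S. Matsubara. The effect of false-name bids in combinatorial auctions: new fraud in Internet auctions. *Games and Economic Behavior* 46, 2004.
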